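# Which means give polynomial algorithms for the minimum cost circulation problem?

Claude

*Autonomous unpublished manuscript*

A mean improvement algorithm for the minimum cost circulation problem repeatedly cancels a cycle, or a cut, that maximizes the rate of improvement divided by some measure. We study all positive measures that stay fixed during the run. A single number, the margin of the measure, decides whether the number of iterations is bounded independently of the data and of the way ties are broken. (For cuts, the negative half of this criterion assumes that adjacent nodes are joined by at least two arcs.) For cuts $M$ measured by a function of $|M|$, we determine exactly which functions admit a polynomial number of iterations under some tie-breaking rule, parallel arcs being allowed. In particular, dividing by $|M|^\alpha$ gives a strongly polynomial algorithm for every fixed $0<\alpha<1$, although the rules $\alpha=0$ and $\alpha=1$ are known not to be polynomial. For cycles measured by a function of their length, a polynomial bound forces that function, after scaling, to be within 2 of the length.

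network flow; minimum cost circulation; cycle canceling; cut canceling; submodular function

## 1. Introduction

Consider a connected directed graph $G=(N,A)$ with $n$ nodes and $m\ge2$ arcs. Parallel arcs are allowed, and loops are not. Given costs $c_e$ and finite bounds $l_e\le u_e$, we wish to

$$\text{Minimize}\ \sum_{e\in A}c_ex_e \tag{1.1}$$

subject to

$$\sum_{e\text{ leaving }i}x_e=\sum_{e\text{ entering }i}x_e,\quad i\in N,\qquad\qquad l_e\le x_e\le u_e,\quad e\in A.$$

We assume that (1.1) is feasible. For prices $p\in R^N$ and an arc $e=(i,j)$, put $c^p_e=c_e-p_i+p_j$. The dual problem is to

$$\text{Maximize}\ \sum_{e\in A}\min\{l_ec^p_e,\ u_ec^p_e\}. \tag{1.2}$$

Hassin (1992) observed that several polynomial algorithms for these problems follow one principle: they cancel a cycle or a cut whose improvement per unit of some measure is largest. He also showed that the principle can fail. Measuring a cycle or a cut by its number of arcs gives a strongly polynomial algorithm, while measuring a cut by its number of nodes gives an exponential one. This leaves open which measures work, and why. We give three answers.

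(i) Every measure, on cycles or on cuts, has a *margin* $\gamma$. Suppose that the selection may err by a fraction $\eta$. If $\gamma>0$ and $\eta\le\gamma/2$, there are $O(m^2\gamma^{-1}\log(m\rho))$ iterations, where $\rho$ is the ratio of the largest value of the measure to the smallest. If $\eta\ge2\gamma$, the number of iterations is unbounded on the given graph. For cuts, the second statement assumes that adjacent nodes are joined by at least two arcs (Section 2).

(ii) Let a cut $M$ have measure $\varphi(|M|)$, with $\varphi(0)=0$. Some tie-breaking rule gives a polynomial number of iterations if and only if $\varphi$ is concave and its increments decrease by an inverse polynomial over every interval of some fixed length. The bound is then strongly polynomial (Section 5). For example, the measure $\sqrt{|M|}$ gives a strongly polynomial algorithm, however ties are broken (Section 4).

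(iii) Functions of the number of arcs leave much less freedom. For both cycles and cuts, a polynomial bound forces the function to be linear up to a bounded additive term (Sections 3 and 6).

Shigeno, Iwata and McCormick (2000) survey canceling algorithms. The arc count has been extended, as the 1-norm, to general linear programs; see De Loera, Hemmecke and Lee (2015) and Ekbatani, Natura and Végh (2022). The closest precedent for our positive results on node measures is the use of $|M|(n-|M|)$, the arc count of a complete graph, to relax submodular flow problems (Iwata, McCormick and Shigeno, 2005). These works treat particular measures. We know of no earlier characterization.

Our measures are positive and do not depend on the current solution, and every step ends at the first breakpoint of the objective. We count iterations. The cost of selecting a cut is discussed after Theorem 4.4.

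## 2. A common framework

Each of the two problems maximizes a concave piecewise linear function $F(z)=\sum_eF_e(z_e)$ over a translate of a subspace $V\subseteq R^A$.

In the *primal case*, $z=x$ and $V$ is the space of circulations. Here $F_e(z_e)=-c_ez_e$ on $[l_e,u_e]$, and $F_e=-\infty$ elsewhere. The *directions* are the signed incidence vectors of the simple cycles of the underlying undirected graph, in both orientations.

In the *dual case*, $z=c^p$ and $V$ consists of the vectors $(p_j-p_i)_{(i,j)\in A}$. Here $F_e(z_e)=\min\{l_ez_e,u_ez_e\}$, which has a breakpoint at 0 if $l_e<u_e$. A *cut* is a set $M$ with $\emptyset\ne M\subsetneq N$. The *directions* are the vectors of $V$ obtained from the characteristic vectors $\chi_M$ of the cuts.

In both cases the directions have entries $0,\pm1$. A vector $d$ *conforms* to $v$ if $d_e\neq0$ implies $d_ev_e>0$. Every $v\in V$ is a nonnegative combination of directions that conform to it, by flow decomposition in the primal case and by taking level sets in the dual case.

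The *rate* $S^z(v)$ is the one-sided derivative of $F$ at $z$ along $v$, possibly $-\infty$. A *measure* is a positive function $w$ on the directions, and $\rho=\max w/\min w$. The *mean* of a direction $d$ is $S^z(d)/w(d)$. Let $\varepsilon(z)$ be the largest mean, and define

$$W(v)=\min\Big\{\sum\lambda_dw(d)\ \Big|\ v=\sum\lambda_dd,\ \lambda\ge0,\ \text{each $d$ a direction conforming to }v\Big\}.$$

Rates add up over such a decomposition. Hence $z$ is optimal if and only if $\varepsilon(z)\le0$, and otherwise

$$S^z(v)\le\varepsilon(z)W(v),\quad v\in V. \tag{2.1}$$

The *algorithm with tolerance* $\eta$, $0\le\eta<1$, repeats the following step while $\varepsilon(z)>0$. It selects a direction with mean at least $(1-\eta)\varepsilon(z)$ and moves along it until some coordinate arrives at a breakpoint of its function $F_e$. For $\eta=0$ we speak of the *exact algorithm*.

Two directions $d,d'$ *conflict* if $d_ed'_e<0$ for some arc $e$. The *margin* of $w$ is

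$$\gamma=\min\Big\{1-\frac{W(d+d')}{w(d)+w(d')}\ \Big|\ d,d'\text{ conflict}\Big\}. \tag{2.2}$$

The device of adding two successive directions and decomposing the sum is familiar for the 1-norm. See De Loera, Hemmecke and Lee (2015), who build on work of Bland.

**Lemma 2.1.** *Let a step along $d$ lead from $z$ to $z'$. For every direction $d'$,*

$$S^{z'}(d')\le S^z(d+d')-S^z(d). \tag{2.3}$$

*If $d'$ does not conflict with $d$, then also $S^{z'}(d')\le S^z(d')$.*

**Proof.** Compare the contributions of one arc $e$. If $d_e=0$ or $d'_e=0$, it contributes equally to the two sides of each inequality. If $d'_e=d_e\ne0$, both inequalities follow from the concavity of $F_e$. If $d'_e=-d_e\neq0$, it contributes equally to the two sides of (2.3), because $F_e$ is linear between $z_e$ and $z'_e$. □

The next lemma is a form of an argument of Goemans (see Radzik, 1998).

**Lemma 2.2.** *Let a run with tolerance at most $1/2$ be divided into phases. Suppose that $\varepsilon$ is multiplied by at most $1-\xi$ from the start of each phase to the start of the next. Then there are $O(m\xi^{-1}\log(m\rho))$ phases.*

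**Proof.** The rate of a selected direction is the inner product of a fixed vector of $R^{2m}$, made of the costs or of the bounds, with a vector in $\{0,\pm1\}^{2m}$. It lies between $\frac12\varepsilon\min w$ and $\varepsilon\max w$.

Put $k=4m+1$, $R=2k$ and $h=\lceil\xi^{-1}\ln(2\rho R)\rceil$. Suppose that there are more than $(k-1)h$ phases. Then there are positive rates $s_1,\dots,s_k$ with $s_{j+1}\le s_j/R$. Let $y^1,\dots,y^k$ be their $\{0,\pm1\}$ vectors. The $R^k$ sums $\sum t_js_j$ with $t_j\in\{0,\dots,R-1\}$ are distinct, so the vectors $\sum t_jy^j$ are distinct. But each coordinate of these vectors takes at most $2kR=R^2$ values. Thus $R^k\le R^{4m}$, a contradiction. □

**Theorem 2.3.** *If $\gamma>0$ and $\eta\le\gamma/2$, every run has $O(m^2\gamma^{-1}\log(m\rho))$ iterations.*

**Proof.** Let $d$ be selected at $z$, and put $\varepsilon=\varepsilon(z)$. If $d'$ conflicts with $d$, then (2.1)–(2.3) give

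$$S^{z'}(d')\le(1-\gamma)\varepsilon\,(w(d)+w(d'))-(1-\eta)\varepsilon\,w(d)\le(1-\gamma)\varepsilon\,w(d').$$

The means of the other directions do not increase. In particular, $\varepsilon$ does not increase.

Let a phase that starts with $\varepsilon=\varepsilon_0$ last as long as $(1-\eta)\varepsilon>(1-\gamma)\varepsilon_0$. Every direction selected in the phase has mean greater than $(1-\gamma)\varepsilon_0$. Once $d$ has been selected, every direction conflicting with it has mean at most $(1-\gamma)\varepsilon_0$ for the rest of the run. So no two directions selected in the phase conflict.

Each coordinate therefore moves monotonically during the phase, and arrives at each of its breakpoints at most once. The phase has at most $2m$ iterations. The next phase starts with $\varepsilon\le(1-\gamma/2)\varepsilon_0$, and Lemma 2.2 applies. □

We turn to the converse. Say that the algorithm *jams* on $G$ if there are problems on $G$, one for each positive integer $T$, with two properties. Every datum is either independent of $T$ or equal to $\pm T$, and some run on the $T$-th problem has at least $T$ iterations. The exact algorithm *jams without ties* if, in addition, the data are rational and the first $T$ selections are unique. In that case the number of iterations is exponential in the input length under every tie-breaking rule.

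**Theorem 2.4.** *In the dual case, assume that adjacent nodes are joined by at least two arcs.*

(a) *If $\gamma<0$, the exact algorithm jams on $G$ without ties.*

(b) *If $\eta\ge2\gamma$, the algorithm with tolerance $\eta$ jams on $G$.*

**Proof.** As in the textbook bad example for augmenting paths, we make the algorithm move back and forth on one arc. For $E\subseteq A$, let $V_E$ consist of the vectors of $V$ that vanish on $E$. Given $E$, an arc $e$ and a linear function $\pi(v)=\sum\pi_fv_f$, consider the problem

$$\max\{\pi(v)\mid v\in V_E,\ 0\le v_e\le1,\ |v_f|\le T\text{ for all }f\}, \tag{2.4}$$

started at $v=0$.

In the primal case (2.4) is of the form (1.1). In the dual case it assigns to each pair of adjacent nodes an interval for $p_j-p_i$ and a slope on that interval. Extend this linear function by making the slope larger by $L$ to the left of the interval and smaller by $L$ to its right, where $L>\sum|\pi_f|$. One arc represents any concave function with one breakpoint, up to a constant, so two arcs represent this function. Further parallel arcs get $l=u=0$. The objective is bounded above, and a direction that leaves the feasible region of (2.4) has a negative rate.

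In both cases, suppose that fewer than $T$ steps have been made, all along directions with $d_e\ne0$. Then each had length 1, and $v_e$ is 0 or 1. The available directions are those $d\in V_E$ with $d_e\ge0$ if $v_e=0$, and those with $d_e\le0$ if $v_e=1$. Their means are $\pi(d)/w(d)$. It suffices to show that a direction with $d_e\neq0$ is selected in each of these two situations.

Let $Q_E$ be the convex hull of 0 and the points $d/w(d)$ with $d\in V_E$. We call the latter points *generators*.

*Case 1: $Q_E\cap V_{\{e\}}\ne Q_{E\cup\{e\}}$ for some $E$ and $e$.* Some vertex $y$ of $Q_E\cap V_{\{e\}}$ is then neither 0 nor a generator. So $y$ is not a vertex of $Q_E$, and it is the point at which an edge of $Q_E$ crosses the hyperplane $v_e=0$. This edge does not contain 0. It contains generators with $d_e=1$ and with $d_e=-1$, and none with $d_e=0$.

Choose $\pi$ equal to 1 on the edge and smaller on the rest of $Q_E$. Perturb it so that it is rational and takes distinct values at the generators. If the perturbation is small, the generators on the edge keep positive values and remain better than all the others. In both situations the best available direction is then unique and has $d_e\neq0$. The exact algorithm jams without ties, and its run is permitted for every tolerance.

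*Case 2: there are no such $E$ and $e$.* By induction, $Q_E=Q\cap V_E$ for all $E$, where $Q=Q_\emptyset$. We claim that

$$W(v)=\min\{\lambda\ge0\mid v\in\lambda Q\}. \tag{2.5}$$

The inequality $\ge$ is clear. For the other, let $O$ be the cone of vectors of $V$ that conform to $v$. Let $y$ be a vertex of $Q\cap O$, and let $E$ be the set of arcs on which $y$ vanishes. The points of $V_E$ near $y$ lie in $O$, so $y$ is a vertex of $Q\cap V_E=Q_E$. Hence $Q\cap O$ is the convex hull of 0 and generators that conform to $v$. This proves (2.5).

By (2.5), $W$ is sublinear. Since $W(d)\le w(d)$, we get $\gamma\ge0$. Thus $\gamma<0$ can occur only in Case 1, which proves (a).

For (b), let $d,d'$ attain the minimum in (2.2), with $w(d)\ge w(d')$. Let them conflict on $e$. We may assume that $d_e=1$; otherwise reverse the sign of the coordinate $v_e$ throughout. Take a linear function $\pi^0\le W$ with $\pi^0(d+d')=W(d+d')$, and put

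$$\pi(v)=\pi^0(v)-\big(w(d')-\pi^0(d')\big)v_e .$$

The coefficient in parentheses is nonnegative. So $\pi\le w$ on all directions whose $e$-coordinate is nonnegative. Moreover $\pi(d')=w(d')$, and

$$\pi(d)=w(d)-\gamma(w(d)+w(d'))\ge(1-\eta)w(d).$$

When $v_e=0$, all means are at most 1, and $d$ may be selected. When $v_e=1$, the direction $d'$ has mean 1, so some direction with $e$-coordinate $-1$ has the largest mean. □

Under the assumption of Theorem 2.4, the length of all runs of the exact algorithm on $G$ is therefore bounded if and only if $\gamma>0$. The two theorems also give the following.

**Corollary 2.5.** *Let a measure be given on each graph of a class, with $\log\rho$ polynomially bounded in $m$. In the dual case, assume that adjacent nodes are joined by at least two arcs. The following are equivalent.*

(a) *The margins are at least an inverse polynomial in $m$.*

(b) *For some inverse polynomial tolerance, the algorithm jams on no graph of the class.*

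(c) *For some inverse polynomial tolerance, the number of iterations is bounded by a polynomial in $m$.*

## 3. Primal rules

Let a cycle with $k\ge2$ arcs have measure $\varphi(k)>0$. The case $\varphi(k)=k$ is classical.

**Theorem 3.1** (Goldberg and Tarjan, 1989; Radzik and Goldberg, 1994). *Canceling minimum mean cycles solves* (1.1) *in $O(nm^2)$ iterations.*

It turns out that this is almost the only possible choice.

**Theorem 3.2.** *Unless there is a $\sigma>0$ with*

$$\sigma(k-2)\le\varphi(k)\le\sigma k,\quad k\ge2,$$

*the exact algorithm jams without ties on some graph. On the other hand, for $\varphi(k)=k-\beta$ with fixed $0\le\beta<2$, it has $O(nm^2\log m)$ iterations.*

**Proof.** Suppose that there is no graph on which it jams without ties. By Theorem 2.4, the margin is nonnegative on every graph.

Take nodes $v_0,\dots,v_j$. Join each $v_{i-1}$ to $v_i$ by two new paths, with $a\ge1$ and $b\ge1$ arcs, and add an arc $e$ from $v_j$ to $v_0$. Let $d$ traverse $e$ and the paths of the first kind. Let $d'$ traverse $e$ and the paths of the second kind in the opposite sense. The support of $d+d'$ contains just $j$ simple cycles, which are arc-disjoint and have length $a+b$. Hence

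$$j\,\varphi(a+b)\le\varphi(ja+1)+\varphi(jb+1). \tag{3.1}$$

For $j=1$, this says that $i\mapsto\varphi(i+2)$ is subadditive. By Fekete's lemma, $\varphi(i+2)/i$ tends to its infimum $\sigma$, and so $\varphi(k)\ge\sigma(k-2)$. Dividing (3.1) by $j$ and letting $j\to\infty$ gives $\varphi(k)\le\sigma k$. In particular $\sigma>0$.

Now let $\varphi(k)=k-\beta$, and let $d,d'$ conflict, with lengths $k,k'$. If $d+d'\neq0$, it is a conforming sum of one or more cycles of total length at most $k+k'-2$. Then $w(d)+w(d')-W(d+d')\ge2-\beta$. It follows that $\gamma\ge(2-\beta)/(2n)$, and Theorem 2.3 applies. □

Among the powers $k^\alpha$, only $\alpha=1$ is polynomial. In particular, canceling the cycle that is steepest in the Euclidean norm ($\alpha=1/2$) can take arbitrarily many iterations on a fixed graph.

## 4. Dual rules

The *modified bounds* $(l^p_e,u^p_e)$ of an arc are $(l_e,l_e)$, $(l_e,u_e)$ or $(u_e,u_e)$, according as $c^p_e$ is positive, zero or negative. The rate of a cut is its *surplus*

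$$S^p(M)=\sum_{e\text{ entering }M}l^p_e-\sum_{e\text{ leaving }M}u^p_e .$$

This is a supermodular function on the subsets of $N$, since it is a modular function minus a cut capacity function. It vanishes at $\emptyset$ and $N$. We also put $w(\emptyset)=w(N)=0$.

**Theorem 4.1** (Ervolina and McCormick, 1993). *If $w(M)$ is the number of arcs between $M$ and $N\setminus M$, the exact algorithm is strongly polynomial.*

**Theorem 4.2** (Hassin, 1983, 1992). *Neither $w(M)=1$ nor $w(M)=|M|$ gives a polynomial algorithm.*

Two cuts $M,X$ conflict exactly when some arc joins $M\setminus X$ and $X\setminus M$. The level sets of $\chi_M+\chi_X$ are $M\cap X$ and $M\cup X$. Therefore

$$\gamma\ge\min_{M,X\text{ conflict}}\frac{w(M)+w(X)-w(M\cap X)-w(M\cup X)}{w(M)+w(X)}. \tag{4.1}$$

If a step along $M$ leads from $p$ to $p'$, then (2.3) takes the form

$$S^{p'}(X)\le S^p(M\cap X)+S^p(M\cup X)-S^p(M). \tag{4.2}$$

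For the arc count, the numerator in (4.1) is at least 2. For the two measures of Theorem 4.2 it can vanish. The next theorem shows that this is the decisive difference.

**Theorem 4.3.** *Let $w$ be a positive function on the cuts of $N$, used on every connected graph with node set $N$. The exact algorithm jams on none of these graphs if and only if*

$$w(M)+w(X)>w(M\cap X)+w(M\cup X) \tag{4.3}$$

*whenever neither of $M,X$ contains the other. If $w$ is not submodular, it jams without ties on one of them. If* (4.3) *holds and the values of $w$ are integers not exceeding $B$, it has $O(m^2B\log(mB))$ iterations.*

**Proof.** The positive statements follow from (4.1) and Theorem 2.3. For the negative ones, join every two nodes by two arcs. Any two non-nested cuts $M,X$ then conflict, and the only cuts conforming to $\chi_M+\chi_X$ are its level sets. So equality holds in (4.1), and Theorem 2.4 applies. □

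Every power strictly between the two rules of Theorem 4.2 satisfies (4.3), with an inverse polynomial margin.

**Theorem 4.4.** *Let $w(M)=|M|^\alpha$ with $0<\alpha<1$. However ties are broken, the number of iterations of the exact algorithm is*

$$O\Big(\frac{n^2m^2\log m}{\alpha(1-\alpha)}\Big).$$

**Proof.** Put $g_k=k^\alpha-(k-1)^\alpha$. By the mean value theorem for second differences, $g_k-g_{k+1}\ge\alpha(1-\alpha)n^{\alpha-2}$ for $1\le k<n$.

For conflicting $M,X$, put $i=|M\cap X|$, $a=|M\setminus X|\ge1$ and $b=|X\setminus M|\ge1$. The numerator in (4.1) is at least

$$\sum_{h=1}^a(g_{i+h}-g_{i+h+b})\ge g_{i+1}-g_{i+2}.$$

The denominator is at most $2n^\alpha$. Hence $\gamma\ge\alpha(1-\alpha)/(2n^2)$. Since $\rho\le n$, Theorem 2.3 gives the bound. □

The cut can also be found efficiently, by Newton's method. Start with $\lambda=0$. Maximize $S^p(M)-\lambda w(M)$ over all subsets, and if the maximum is positive, replace $\lambda$ by the mean of the maximizer and repeat. The measures of the successive positive maximizers strictly decrease, so there are at most $n$ rounds. Each round minimizes a submodular function, which takes strongly polynomial time (Iwata, Fleischer and Fujishige, 2001). For fixed $\alpha$, the values $k^\alpha$ can be rounded to $O(\log n)$ bits while keeping half of the bound on the second differences. The whole algorithm is then strongly polynomial.

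## 5. Node-wise rules

We now classify the measures $w(M)=\varphi(|M|)$ completely. Here $\varphi(1),\varphi(2),\dots$ is any fixed infinite sequence of positive numbers. Normalize $\varphi(1)=1$, and put $\varphi(0)=0$ and $g_k=\varphi(k)-\varphi(k-1)$.

The margin alone does not settle this question. When it is zero or very small, the jamming in Theorem 2.4(b) relies on ties or on inexact selection.

We use the following tie-breaking rule. For $y\in R^N$ write $y(M)=\sum_{i\in M}y_i$. Fix $\theta\in R^N$ with $\theta(N)=0$ such that the ratios $\theta(M)/w(M)$ of the cuts are distinct; a generic $\theta$ will do. The *perturbation rule* selects, among the cuts of largest mean, the one with the largest ratio.

**Theorem 5.1.** *Suppose that $g_1\ge g_2\ge\cdots$ and that, for some integer $r\geq 1$,*

$$g_k-g_{k+r}\ge(k+r)^{-r},\quad k\ge1. \tag{5.1}$$

*Then the number of iterations of the exact algorithm with the perturbation rule is bounded by a polynomial in $m$. For every other $\varphi$, no tie-breaking rule bounds the number of iterations by a polynomial in the binary length of the input, parallel arcs being allowed.*

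For example, after normalization, $\log(1+k)$, $k/(k+1)$ and $k+\sqrt k$ are polynomial. The functions $k+1$ and $\lceil\sqrt k\,\rceil$ are not, nor is the strictly concave function $1-2^{-k}$. The power $k^\alpha$ is polynomial if and only if $0<\alpha<1$.

We begin with the upper bound. Let $\varphi$ be concave. It is then nondecreasing, since it stays positive, and $w$ is submodular with $w\le n$. By (4.2), $\varepsilon$ does not increase during a run.

**Lemma 5.2.** *Under the perturbation rule, no cut is selected twice with the same surplus.*

**Proof.** Let $M$ and $X$ be selected at consecutive price vectors $p$ and $p'$, with the same mean $\varepsilon$. By (4.2),

$$\varepsilon w(X)\le S^p(M\cap X)+S^p(M\cup X)-\varepsilon w(M)\le\varepsilon\big(w(M\cap X)+w(M\cup X)-w(M)\big)\le\varepsilon w(X).$$

Equality holds throughout. So each of $M\cap X$ and $M\cup X$ is $\emptyset$, $N$, or a cut of largest mean at $p$. Both therefore satisfy $\theta\le\tau w$, where $\tau=\theta(M)/w(M)$. It follows that

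$$\theta(X)=\theta(M\cap X)+\theta(M\cup X)-\theta(M)\le\tau w(X).$$

The step decreased the surplus of $M$, so $X\ne M$, and the inequality is strict. Thus the pair (mean, ratio) of the selected cut decreases lexicographically at every step. □

The next lemma uses the sandwich theorem of Frank (1982). If $S\le\psi$, where $S$ is supermodular, $\psi$ is submodular and both vanish at $\emptyset$, then some $y\in R^N$ satisfies $S(X)\le y(X)\le\psi(X)$ for all $X$.

**Lemma 5.3.** *A vector $y\in R^N$ can be attached to the start of each iteration so that*

$$S^p(X)\le y(X)\le\varepsilon w(X),\quad X\subseteq N, \tag{5.2}$$

*and the vectors of consecutive iterations satisfy $y'_i\le y_i+n(\varepsilon-\varepsilon')$ for all $i$.*

**Proof.** The sandwich theorem gives the first vector. Suppose that $y$ is given and $M$ is selected. Then $S^p(M)=y(M)$, and (4.2) shows that $S^{p'}(X)\le y(X)$ for all $X$. Put $\kappa=n(\varepsilon-\varepsilon')$ and

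$$\psi(X)=\min_{Y\subseteq N}\{\varepsilon'w(Y)+y(X)-y(Y)+\kappa|X\triangle Y|\}.$$

The expression in braces is submodular in the pair $(X,Y)$, so $\psi$ is submodular. For $Y=X$ the expression equals $\varepsilon'w(X)\ge S^{p'}(X)$. For $Y\ne X$ it is at least $y(X)\ge S^{p'}(X)$, because $y(Y)-\varepsilon'w(Y)\le\kappa$.

Thus $S^{p'}\le\psi\le\varepsilon'w$. Let $y'$ lie between $S^{p'}$ and $\psi$. Taking $Y=\emptyset$ gives $y'_i\le\psi(\{i\})\le y_i+\kappa$. □

**Proof of the upper bound in Theorem 5.1.** Put $\delta=(n+r)^{-r}$, $\zeta=\delta/(4r^2)$ and $\xi=\zeta/(2n^2)$. Let a phase last as long as $\varepsilon$ is at least $1-\xi$ times its initial value. By Lemma 2.2 there are polynomially many phases.

Consider one phase, and scale the bounds so that it starts with $\varepsilon=1$. Let $y$ be its first vector, so that $y(X)\le\varphi(|X|)$ for all $X$. By Lemma 5.3, a cut $M$ selected in the phase with mean $\varepsilon$ satisfies

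$$y(M)\ge\varepsilon w(M)-n^2(1-\varepsilon)\ge\varphi(|M|)-\zeta. \tag{5.3}$$

Number the nodes so that $y_1\ge\dots\ge y_n$. Divide this list into *blocks* wherever two consecutive values differ by more than $\zeta$. If $M$ contained a node and missed a node of an earlier block, exchanging the two would give a set $X$ with $y(X)>\varphi(|X|)$. So $M$ consists of some initial blocks and, possibly, a proper part of the next block $B$.

Suppose that $M$ does split $B$, and let $k=|M|$. Then $k,k+1\in B$. We show that $|B|<2r$. Put $Y_j=y_1+\dots+y_j$. We have $Y_j\le\varphi(j)$ for all $j$, and $Y_k\ge\varphi(k)-\zeta$ by (5.3). Hence $y_k\ge g_k-\zeta$ and $y_{k+1}\le g_{k+1}+\zeta$. If $k+r\in B$, then by (5.1)

$$rg_k-r(r+1)\zeta\le Y_{k+r}-Y_k\le\varphi(k+r)-\varphi(k)+\zeta\le rg_k-\delta+\zeta .$$

If $k+1-r\in B$, then similarly

$$rg_{k+1}+r(r+1)\zeta\ge Y_k-Y_{k-r}\ge\varphi(k)-\varphi(k-r)-\zeta\ge rg_{k+1}+\delta-\zeta .$$

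Either case gives $\delta\le(r^2+r+1)\zeta$, which is false. So $|B|<2r$.

The reduced cost of an arc between different blocks moves monotonically during the phase, so its sign changes at most twice. The phase thus consists of at most $2m+1$ intervals in which all these signs are constant.

Within an interval, the surplus of a selected cut is determined by the cut and by the signs on the arcs inside the block that it splits. There are at most $n4^r$ possible cuts. For each of the fewer than $2r^2$ pairs of nodes in a split block, the arcs joining the pair have at most $2m+1$ sign patterns. By Lemma 5.2, the phase has at most $n4^r(2m+1)^{2r^2+1}$ iterations. □

For the lower bound we need networks that are bad for measures that are nearly affine on an interval. They consist of nested bridges, in the spirit of Zadeh (1973). Additional arcs let the inner nodes follow the decreasing mean, as the arcs between all pairs of nodes do in the example of Hassin (1992).

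We temporarily allow infinite upper bounds, and use two kinds of connections.

A *guard* $p_v\le p_{v'}$ is an arc $(v,v')$ with cost 0 and bounds $0,\infty$. If $p_v=p_{v'}$, a set containing $v$ but not $v'$ has surplus $-\infty$. In all other cases with $p_v\le p_{v'}$, the guard contributes 0.

A *bundle* $(v,v')$ with spacing $H$ and levels $0=f_0\le f_1\le\dots\le f_{\ell+1}$ consists of $\ell+1$ parallel arcs. The $i$-th has cost $(i-1)H$ and bounds $0,\ f_i-f_{i-1}$. The modified bounds of the bundle sum to $(f_{i-1},f_i)$ when $p_v-p_{v'}=(i-1)H$, and to $(f_i,f_i)$ when $(i-1)H<p_v-p_{v'}<iH$.

Fix positive integers $J,\ell$ and a number $\sigma\ge0$ with $J\ell\sigma\le1/2000$. Put $H_j=(2\ell)^j$. For $0\le j\le J$ and $\beta\ge1$ we define a network $\Gamma_j(\beta)$ with terminals $s,t$ and $2j$ other nodes.

The network $\Gamma_0(\beta)$ has only the guard $p_t\le p_s$. For $j\ge1$, take a copy of $\Gamma_{j-1}(\beta+\sigma)$ and rename its terminals $s,t$ as $a,b$. Call its other nodes *inner*. Let $U=100(\lceil C\rceil+1)$, where $C$ is the sum of its finite upper bounds. Add new terminals $s,t$, the guards $p_t\le p_b$ and $p_a\le p_s$, and the following bundles, all with spacing $H_{j-1}$:

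- *main* bundles $(a,t)$ and $(s,b)$, with $f_i=(2i-1)U$;
- *main* bundles $(s,a)$ and $(b,t)$, with $f_i=2iU$;
- a bundle $(v,t)$ for every inner node $v$, with $f_i=(4i-2)U\sigma/(\beta+\sigma)$.

The guards form a chain from $t$ to $s$ through all the nodes.

Give $s$ the weight $\beta$ and each nonterminal node the weight $\sigma$. Let $\mu(X)$ be the weight of a set $X$ that does not contain $t$. A *legal step* raises the prices of such a set $M$ by a common amount, without passing a breakpoint, where for some real $\lambda$

$$S^p(M)\ge\lambda\mu(M),\qquad S^p(X)\le\lambda\mu(X)+1\quad\text{whenever } s\in X,\ t\notin X. \tag{5.4}$$

The step may end before a breakpoint is reached. Legal steps preserve the guards, since $S^p(M)$ is finite.

**Lemma 5.4.** *Starting from equal prices in $\Gamma_j(\beta)$, at least $\ell^j$ legal steps are needed to reach $p_s-p_t\ge H_j$.*

**Proof.** This is clear for $j=0$. Let $j\ge1$, $H=H_{j-1}$ and $p_t=0$. The arcs outside the main bundles contribute at most $C+12J\ell\sigma U\le0.02U$, in absolute value, to any finite surplus.

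For $h=1,\dots,2\ell$, *stage* $h$ consists of the steps that start with $(h-1)H\le p_s<hH$. Let $(q,\bar q)=(a,b)$ if $h$ is odd, and $(q,\bar q)=(b,a)$ if $h$ is even. We show by induction on the steps that during stage $h$

$$p_{\bar q}=\lfloor h/2\rfloor H,\qquad p_q=p_s-\lfloor h/2\rfloor H, \tag{5.5}$$

and that each raised set meets $\{s,a,b\}$ in $\{s,q\}$ or in $\emptyset$.

Assume (5.5). The bundles $(q,t)$ and $(s,\bar q)$ have modified upper bound $hU$. The bundles $(s,q)$ and $(\bar q,t)$ have modified bounds $(h-1)U$ and $(h+1)U$. So the main bundles contribute to the surplus of a set $X$ not containing $t$ as follows.

| $X\cap\{s,a,b\}$ | contribution |
|---|---|
| $\{s,q\}$ | $-2hU$ |
| any other set containing $s$ | at most $-(2h+1)U$ |
| a nonempty set without $s$ | at most $-U$ |

Some set of the first kind has finite surplus. For odd $h$ take $\{s,a\}$. For even $h$ take $s$ and all nodes $v\neq t$ with $p_v=p_b$; this excludes $a$, because $p_a>p_b$. Applying (5.4) to this set gives $\lambda\ge-(2h+0.03)U/\beta$.

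Now $\mu(M)\le\beta+2J\sigma$ if $s\in M$, and $\mu(M)\le2J\sigma$ otherwise. Also $(2h+0.03)\cdot2J\sigma\le0.01$. Hence $S^p(M)\ge-(2h+0.04)U$ if $s\in M$, and $S^p(M)\ge-0.01U$ otherwise. This excludes the last two rows of the table.

The step therefore preserves (5.5). It cannot carry $p_s$ beyond $hH$, where the bundle $(q,t)$ has a breakpoint. At $p_s=hH$, the conditions (5.5) for $h$ and for $h+1$ agree. This completes the induction on the steps.

Consider an odd stage $h=2i-1$. At its start $p_a=p_b$, so the guards force all prices in the copy to be equal. At the start of each of its steps, the inner prices lie in $[(i-1)H,iH)$. Thus each bundle from an inner node to $t$ has modified upper bound $2hU\sigma/(\beta+\sigma)$.

Let $S'$ and $\mu'$ be the surplus and weight in the copy. If $X$ avoids $t$ and meets $\{s,a,b\}$ in $\{s,a\}$ or $\emptyset$, and $X'=X\setminus\{s\}$, then

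$$\mu(X)=\mu'(X'),\qquad S^p(X)=S'(X')-\frac{2hU}{\beta+\sigma}\,\mu'(X').$$

So every step of the stage is legal in the copy, with $\lambda+2hU/(\beta+\sigma)$ in place of $\lambda$. The stage raises $p_a-p_b$ from 0 to $H_{j-1}$, and so has at least $\ell^{j-1}$ steps. There are $\ell$ odd stages. □

**Proof of the lower bound in Theorem 5.1.** If $g_k<g_{k+1}$ for some $k$, then $w$ is not submodular on $k+2$ nodes, and Theorem 4.3 applies. So let $\varphi$ be concave, and let (5.1) fail for every $r$.

Fix $J$, and let $r$ be large in terms of $J$. Choose $k$ with $g_k-g_{k+r}<(k+r)^{-r}$, and put $K=k+r-2J$. Then $K>r-2J$ and $g_{K+1}-g_{K+2J}<K^{-r}$. Divide $\varphi$ by $\varphi(K)\ge1$. This preserves the last inequality and does not change the algorithm.

Let $\sigma$ be $g_{K+2J}$ rounded down to a multiple of $K^{-r}$. By concavity, $0\le\sigma\le1/K\le\varphi(1)$, and for $0\le i\le2J$,

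$$\sigma i\le\varphi(i),\qquad 0\le\varphi(K+i)-(1+\sigma i)\le4JK^{-r}. \tag{5.6}$$

Take $\Gamma=\Gamma_J(1)$ with $\ell=\lfloor K/(2000J)\rfloor$. Let $C$ be the sum of its finite upper bounds, rounded up. Then $C=O(K^J)$, where from now on constants may depend on $J$. Put $D=3C$ and make three additions:

- $K-1$ new nodes, each tied to $s$ by guards in both directions;
- for each node $v\ne t$ of $\Gamma$, an arc $(t,v)$ with cost 0 and both bounds equal to $D\mu(\{v\})$;
- an arc $(s,t)$ with cost $H_J$ and bounds $0,\infty$.

The arcs with infinite bounds confine all prices to $[p_t,p_t+H_J]$. So the dual is bounded and the problem is feasible. A cut of finite surplus contains the new nodes exactly when it contains $s$, and we identify it with a subset of $\Gamma$. Write $S_\Gamma$ for the surplus within $\Gamma$.

Start from $p=0$, and consider an iteration with $p_s-p_t<H_J$. The cut $\{s\}$ has measure 1 and surplus at least $D-C$. Every cut has measure at least $1/K$ and surplus at most $C+2D$. Hence

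$$2C\le\varepsilon\le7KC.$$

A cut containing $t$ but not $s$ has negative surplus, and a cut containing both has mean at most $C$. So the selected cut $M$ does not contain $t$.

For sets without $t$ we have $S^p=S_\Gamma+D\mu$. Put $\lambda=\varepsilon-D$. By (5.6),

$$S_\Gamma(M)=\varepsilon w(M)-D\mu(M)\ge\lambda\mu(M).$$

For every $X$ containing $s$ but not $t$, and $r$ large,

$$S_\Gamma(X)\le\varepsilon w(X)-D\mu(X)\le\lambda\mu(X)+28JCK^{1-r}\le\lambda\mu(X)+1.$$

Every step is therefore legal, however ties are broken, and the run continues until $p_s-p_t=H_J$. By Lemma 5.4 it has at least $\ell^J=\Omega(K^J)$ iterations.

Finally, replace each infinite bound by an integer larger than the sum of all finite upper bounds. Cuts that had surplus $-\infty$ now have negative surplus, so the runs are unchanged. The problem remains feasible, by Hoffman's circulation theorem.

There are $O(K)$ arcs, and the data are rationals with $O(r\log K)$ bits. Since $r<K+2J$, the input length is $O(K^3)$. As $K\to\infty$ with $r$, and $J$ is arbitrary, no polynomial bounds the number of iterations. □

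## 6. Arc-wise rules

One may ask whether a concave function can also be applied to the number of arcs of a cut. Here the situation resembles that of Section 3.

**Theorem 6.1.** *Let a cut crossed by $k$ arcs have measure $\varphi(k)>0$. Unless $\varphi(k)=\sigma k+O(1)$ for some $\sigma\ge0$, the exact algorithm jams without ties on some graph. In particular, among the powers $k^\alpha$ with $\alpha>0$, only $\alpha=1$ is polynomial.*

**Proof.** Suppose that there is no such graph, and let $x,y\ge2$ be integers. In both graphs below, $a$ and $b$ are joined by two arcs, and we use the conflicting cuts $\{s,a\}$ and $\{s,b\}$. Only the level sets conform to their sum, and the margin is nonnegative by Theorem 2.4.

First take three nodes, with $x$ arcs between $s$ and $a$ and $y$ arcs between $s$ and $b$. This gives

$$\varphi(x+y)\le\varphi(x+2)+\varphi(y+2).$$

So $i\mapsto\varphi(i+4)$ is subadditive. Hence $\varphi(k)/k$ has a limit $\sigma$, and $\varphi(k)\ge\sigma(k-4)$.

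Next take four nodes, with $x$ arcs between $s$ and $a$ and $y$ arcs between $b$ and $t$. This gives

$$\varphi(x)+\varphi(y)\le\varphi(2)+\varphi(x+y+2).$$

So $i\mapsto\varphi(i-2)-\varphi(2)$ is superadditive for $i\ge4$. Hence $\varphi(k)\le\sigma(k+2)+\varphi(2)$ for $k\ge2$. □

Our upper bounds are meant to separate the polynomial rules from the others, and they do not improve the $O(nm^2)$ bounds of Radzik and Goldberg (1994). One case also remains unclassified. This is the exact algorithm, with a favorable tie-breaking rule, for general measures whose margins are nonnegative but not bounded below by an inverse polynomial. Theorem 5.1 settles it for functions of $|M|$, where both outcomes occur.
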